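# Solving monotone equations at a rate set by the spectrum of an unknown Lipschitz matrix

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $F:\mathbb R^n\to\mathbb R^n$ be monotone, with a zero within distance $R$ of the starting point. Suppose that $\|F(a)-F(b)\|\le\|P(a-b)\|$ for a positive semidefinite matrix $P$ with eigenvalues $p_1\ge p_2\ge\cdots$. We give a derivative-free method that is told $R$ and $\varepsilon$, but nothing about $P$, and finds a point with $\|F(a)\|\le\varepsilon$ in $O(Q)$ evaluations, where

$$Q=\inf_{\ell>0}\Big\{1+\frac{\ell R}{\varepsilon}+\sum_{p_i>\ell}\ln\frac{p_i}{\ell}\Big\}.$$

The constant is absolute, and no further smoothness is assumed. Thus outlying eigenvalues have only an additive, logarithmic cost, and the decay $p_i\le Li^{-\alpha}$ improves the residual rate from $1/N$ to $1/N^{1+\alpha}$. For every $P$, the bound is optimal among deterministic methods up to a factor $O(\ln(2+Q))$. For power-law spectra in sufficiently high dimension it is optimal in order. An accelerated counterpart is proved for convex minimization. Only evaluations are counted; the method also uses approximate moments of explicit log-concave densities. Convex constraints are covered when $F$ is strongly monotone.

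**Keywords:** nonlinear monotone equations; derivative-free method; eigenvalue clustering; measure function; evaluation complexity; entropy numbers

**Mathematics Subject Classification:** 47H05, 65H10, 90C25, 90C60

## 1. Introduction

This paper concerns the equation

$$F(\bar a)=0,\qquad \bar a\in\mathbb R^n, \tag{1.1}$$

where $F$ is monotone, that is,

$$(F(a)-F(b))^T(a-b)\ge0\qquad\text{for all }a,b\in\mathbb R^n. \tag{1.2}$$

When Jacobians are unavailable, a common approach combines the hyperplane method of Solodov and Svaiter [2] with a conjugate gradient (CG) direction. Halilu et al. [1] recently did this for a direction of Hager–Zhang type [3]. They computed the eigenvalues of its iteration matrix and chose its scale by means of the Byrd–Nocedal measure function [4],

$$\Phi(H)=\operatorname{tr}H-\ln\det H.$$

They then proved global convergence for Lipschitz continuous $F$.

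The motivation for such constructions is spectral. For linear systems, the cost of CG and related Krylov methods depends on the whole spectrum. A few large eigenvalues add a few iterations, and decaying eigenvalues speed up convergence [5, 6]. The convergence theory in [1], however, sees $F$ only through one Lipschitz constant. This leaves a basic question: can a method that only evaluates a nonlinear monotone map profit from its spectrum, from an arbitrary starting point?

To make the question precise, we replace the Lipschitz constant by a symmetric positive semidefinite matrix $P$:

$$\|F(a)-F(b)\|\le\|P(a-b)\|\qquad\text{for all }a,b\in\mathbb R^n. \tag{1.3}$$

The choice $P=LI$ is the usual assumption. If $F$ is affine with matrix $J$, one may take $P=(J^TJ)^{1/2}$, whose eigenvalues are the singular values of $J$.

Two kinds of bound are available under (1.2) and (1.3). Let $R\ge\|a_0-\bar a\|$, where $a_0$ is the starting point. Following Diakonikolas [7], Yoon and Ryu [8] obtained a residual of $\varepsilon$ in $O(\|P\|R/\varepsilon)$ evaluations. This is optimal for $P=LI$ in high dimension [8, 9]. Cutting-plane methods need roughly $n\ln(1/\varepsilon)$ evaluations [10]. Neither bound reflects the distribution of the eigenvalues.

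Other improvements require more regularity. Assuming a Lipschitz Jacobian, Jiang and Mokhtari [11] proved the rate $O(\min\{1/N,\sqrt n/N^{5/4}\})$ for the gap function of a quasi-Newton method. Jiang and Yoon [12] obtained optimal rates, up to logarithms, when derivatives of $F$ can be evaluated. In minimization, Bubeck and Lee [13] combined gradient and cutting-plane steps. Liu et al. [14] derived spectrum-dependent bounds for quadratics and for functions with a Lipschitz Hessian.

We answer the question affirmatively. Let $p_1\ge\dots\ge p_n$ be the eigenvalues of $P$, and put

$$D(\ell)=\sum_{p_i>\ell}\ln\frac{p_i}{\ell},\qquad Q(\varepsilon)=\inf_{\ell>0}\Big\{1+\frac{\ell R}{\varepsilon}+D(\ell)\Big\}. \tag{1.4}$$

Theorem 4.4 shows that, under (1.2) and (1.3), $O(Q(\varepsilon))$ evaluations suffice when $R$ is known and $P$ is not. Equivalently, the Lipschitz constant in the optimal $1/N$ rate can be replaced by an entropy number of $P$. The bound contains both classical bounds and can be smaller than either by an arbitrarily large factor. Theorem 5.1 shows that no deterministic method improves it by more than a logarithmic factor, even if it knows $P$. To our knowledge, this is the first global spectral bound for nonlinear monotone equations that requires no continuity of the Jacobian.

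Several ingredients are borrowed. Querying the mean of a log-concave measure comes from the center-of-gravity method [15]. Comparison with a Gaussian is standard for exponential weights [16], and recursive regularization comes from [17, 18]. The new ingredient is the treatment of each pair of evaluations: we retain the *maximum* of the two separating affine functions. This always yields a fixed gain, while its cost depends only on the difference of the two values, which $P$ controls. The function $\Phi$ then measures the price of the large eigenvalues.

Section 2 collects preliminaries, and Section 3 presents the scheme. Section 4 proves the upper bound and Section 5 the lower bounds. Section 6 applies the scheme to convex minimization, and Section 7 concludes.

## 2. Preliminaries

We write $\|v\|_H=(v^THv)^{1/2}$ and $t_+=\max\{t,0\}$, and set $p_i=0$ for $i>n$. The letter $C$ denotes an absolute constant that may change from line to line.

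For $\ell>0$, let $\nu(\ell)$ be the number of eigenvalues of $P$ above $\ell$. Let $W_\ell$ have the same eigenvectors as $P$, with eigenvalue $\ell^2/p_i^2$ if $p_i>\ell$ and $1$ otherwise. Since $W_\ell\preceq I$,

$$\tfrac12\big(\Phi(W_\ell)-n\big)\le-\tfrac12\ln\det W_\ell=D(\ell). \tag{2.1}$$

The upper bounds need only the following consequence of (1.3).

**Definition 2.1.** The matrix $P$ is a *modulus* of the monotone map $F$ if, for all $a,b,w\in\mathbb R^n$, the vectors $s=a-b$ and $y=F(a)-F(b)$ satisfy

$$|w^Ty|\le\|Pw\|\,\|s\|+2\big(\|w\|\,\|Pw\|\;y^Ts\big)^{1/2}. \tag{2.2}$$

**Lemma 2.2.** *The matrix $P$ is a modulus of $F$ in each of the following cases.*

*(a) $F$ satisfies (1.2) and (1.3).*

*(b) $F=\nabla f$, where both $f$ and $\frac12a^TPa-f(a)$ are convex.*

*Proof.* Both hypotheses are preserved by mollification, and (2.2) passes to pointwise limits. We may therefore assume that $F$ is smooth. Let $J$ be its Jacobian at any point, and let $S\succeq0$ be the symmetric part of $J$.

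In case (a), we have $\|Jw\|\le\|Pw\|$ and $w^TJs=2w^TSs-s^TJw$. In case (b), we have $J=S\preceq P$. In both cases $w^TSw\le\|w\|\|Pw\|$. The Cauchy–Schwarz inequality for $S$ gives

$$|w^TJs|\le\|Pw\|\|s\|+2\big(\|w\|\|Pw\|\,s^TJs\big)^{1/2}.$$

Integrate along the segment from $b$ to $a$ and use the concavity of the square root. □

**Lemma 2.3.** *If $P$ is a modulus of $F$, then $F$ is $6p_1$-Lipschitz, and for every $\ell>0$,*

$$\|y\|_{W_\ell}\le\ell\|s\|+2(\ell\,y^Ts)^{1/2}. \tag{2.3}$$

*Proof.* Take $w=W_\ell y$ in (2.2). Then $w^Ty=\|y\|_{W_\ell}^2$, $\|w\|\le\|y\|_{W_\ell}$ and $\|Pw\|\le\ell\|y\|_{W_\ell}$, which gives (2.3). Taking $w=y$ gives $\|y\|\le p_1\|s\|+2(p_1\|s\|\|y\|)^{1/2}$. Hence $\|y\|\le(1+\sqrt2)^2p_1\|s\|$. □

We use two published facts about log-concave distributions.

**(F1)** Linear images of log-concave distributions are log-concave. A real log-concave variable $Z$ with mean $0$ and variance $1$ has density at most $1$, and $\Pr(|Z|>t)\le e^{1-t}$ for $t\ge1$ [19, Section 5]. The density bound implies $\mathbb E|Z|\ge1/4$, so $\mathbb EZ_+\ge1/8$.

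**(F2)** If $V$ is $\beta$-strongly convex, the probability density proportional to $e^{-V}$ has covariance at most $\beta^{-1}I$ [20].

## 3. New two-point scheme

The scheme stores its information in a function

$$V(u)=\frac\beta2\|u\|^2+(\text{an affine function of }u)+\sum_j(h_j^Tu+b_j)_+,\qquad\beta>0. \tag{3.1}$$

We call $\beta$ the *precision* and the $h_j$ the *hinge vectors*. Let $\pi_V$ be the probability density proportional to $e^{-V}$. Progress is measured by

$$\mathcal E(V)=-\ln\int e^{-V(u)}\,du-\frac n2\ln\frac{\beta}{2\pi},$$

which vanishes for $V(u)=\frac12\|u\|^2$. Fix the constants

$$\theta=1/12000,\qquad\gamma=\theta/200.$$

**Basic step.** The input is $V$, a monotone map $G$ and a cap $\bar\lambda>0$. Let $\bar x$ and $\Sigma$ be the mean and covariance of $\pi_V$. Choose any $x$ and symmetric $H$ with

$$\|x-\bar x\|_{\Sigma^{-1}}\le1/200,\qquad H\preceq\Sigma\preceq4H. \tag{3.2}$$

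Compute

$$g=G(x),\qquad s=-\frac{Hg}{16\|g\|_H},\qquad z=x+s,\qquad y=G(z)-g,$$

with $s=0$ if $g=0$. Put

$$A=\|g\|_H+\|y\|_H,\qquad\lambda=\min\{\theta/A,\bar\lambda\},$$

where $\theta/0=\infty$. Replace $V$ by $V+\lambda\psi$, where

$$\psi(u)=\max\{G(x)^T(u-x),\;G(z)^T(u-z)\}. \tag{3.3}$$

The step uses two evaluations of $G$. We call $\lambda$ its *weight*. With $b=-(g+y)^Ts$, we have

$$\psi(u)=g^T(u-x)+\big(y^T(u-x)+b\big)_+.$$

The step therefore preserves the form (3.1) and the precision, and adds the hinge vector $\lambda y$. By (F2) and the inequality $|y^Ts|\le\|y\|_H/16$,

$$\|s\|\le\beta^{-1/2},\qquad0\le\lambda\,y^Ts\le1. \tag{3.4}$$

**Lemma 3.1.** *A basic step increases $\mathcal E$ by at least $\lambda A/200$. In particular, it never decreases $\mathcal E$, and it increases $\mathcal E$ by at least $\gamma$ if $\lambda<\bar\lambda$.*

*Proof.* If $A=0$, then $\psi=0$ and $\lambda=\bar\lambda$. Suppose $A>0$, and let $X\sim\pi_V$. The increase equals $-\ln\mathbb Ee^{-\lambda\psi(X)}$.

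Put $\psi^\circ(u)=g^T(u-\bar x)+(y^T(u-\bar x)+b)_+$. By (3.2),

$$|\psi-\psi^\circ|\le(\|g\|_\Sigma+\|y\|_\Sigma)/200\le A/100.$$

We also have $b\ge(\|g\|_H-\|y\|_H)/16$ and $|b|\le A/16$. Jensen's inequality gives $\mathbb E\psi^\circ(X)\ge b$, and (F1) gives $\mathbb E\psi^\circ(X)\ge\|y\|_H/8-\|y\|_H/16$. Thus

$$\mathbb E\psi^\circ(X)\ge\tfrac1{16}\max\{\|g\|_H-\|y\|_H,\ \|y\|_H\}\ge A/48,$$

and so $\mathbb E\psi(X)\ge A/100$.

Next, $|\psi(X)|\le2A(Y+1)$, where $Y$ is a convex combination of $0$ and the absolute values of at most two standardized log-concave variables. By convexity and the tail bound in (F1),

$$\mathbb E\big[(Y+1)^2e^{(Y+1)/4}\big]\le\int_0^\infty(t+2)^2e^{(t+2)/4}e^{-t}\,dt<29.$$

Put $t=\lambda A\le\theta$. The inequality $e^{-v}\le1-v+\frac12v^2e^{|v|}$ now yields

$$\mathbb Ee^{-\lambda\psi(X)}\le1-t/100+58t^2\le1-t/200.\qquad\square$$

The method groups basic steps into stages. At the end of each stage, it adds an anchoring term to the map and a quadratic term to $V$. All earlier hinges of the run are kept. Put $\Lambda_m=32\cdot4^m$ for $m\ge1$.

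**Algorithm 1.**

**Step 0.** Given $a_0$, $R>0$ and $\varepsilon>0$, set $T=1$.

**Step 1.** Start a new run. Define
$$F_T(u)=\frac{3\sqrt T}{\varepsilon}F\Big(a_0+\frac{R}{\sqrt T}u\Big),\qquad G_0(u)=F_T(u)+u,\qquad V(u)=\tfrac12\|u\|^2,$$
and set $m=1$.

**Step 2.** Make a basic step with $G_{m-1}$. The cap is $\Lambda_m$ minus the total weight used so far in this run. If the run has now made more than $4T/\gamma$ steps, double $T$ and go to Step 1. Otherwise, repeat Step 2 until the total weight equals $\Lambda_m$.

**Step 3.** Set $c_m=\Lambda_m^{-1}\sum_j\lambda_jx_j$, where the sum covers all steps of the run. If $\|F_T(c_m)\|\le3\sqrt T$, return $a_0+Rc_m/\sqrt T$.

**Step 4.** Complete stage $m$ by setting
$$G_m(u)=G_{m-1}(u)+2^m(u-c_m),\qquad V(u)\leftarrow V(u)+8^{m+1}\|u-c_m\|^2.$$
Increase $m$ by one and go to Step 2.

Any returned point satisfies $\|F(a)\|\le\varepsilon$. With exact moments in (3.2), the algorithm is deterministic. Finding $x$ and $H$ requires no evaluation of $F$. The fixed accuracy in (3.2) is of the kind supplied by log-concave sampling [19].

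## 4. Analysis of global convergence and complexity

We make two assumptions.

**(i)** There is $\bar a$ with $F(\bar a)=0$ and $\|a_0-\bar a\|\le R$.

**(ii)** $F$ is monotone and has modulus $P$.

The first lemma relates $\mathcal E$ to the spectrum.

**Lemma 4.1.** *Let $V$ have the form (3.1), let $\ell>0$, and put $B=\beta^{-1/2}\sum_j\|h_j\|_{W_\ell}$.*

*(a) For every $u$, we have $\mathcal E(V)\le V(u)+D(\ell)+B$.*

*(b) For every $c$ and every $\beta'>\beta$,*

$$\mathcal E\Big(V+\frac{\beta'-\beta}2\|\cdot-c\|^2\Big)\ge\mathcal E(V)-\frac{\nu(\ell)}2\ln\frac{\beta'}\beta-B.$$

*Proof.* (a) Let $q$ be the Gaussian density with mean $u$ and covariance $W_\ell/\beta$. Jensen's inequality gives $-\ln\int e^{-V}\le\mathbb E_qV+\mathbb E_q\ln q$. Moreover,

$$\mathbb E_qV\le V(u)+\tfrac12\operatorname{tr}W_\ell+B.$$

Substituting the entropy of $q$, we obtain

$$\mathcal E(V)\le V(u)+\tfrac12\big(\Phi(W_\ell)-n\big)+B.$$

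Now apply (2.1).

(b) For $t\ge\beta$, let $V_t=V+\frac{t-\beta}2\|\cdot-c\|^2$. Let $X\sim\pi_{V_t}$ have mean $\bar x_t$ and covariance $\Sigma_t$. Then

$$\frac d{dt}\mathcal E(V_t)=\frac12\mathbb E\|X-c\|^2-\frac n{2t}\ge\frac12\Big(\operatorname{tr}\Sigma_t-\frac nt\Big).$$

Let $\Pi$ be the orthogonal projector onto the eigenvectors of $P$ with $p_i\le\ell$. Almost everywhere, $\nabla V_t(u)$ is $tu$ plus a constant vector plus a sum of some of the $h_j$. Integration by parts and (F2) give

$$
\begin{aligned}
n-\nu(\ell)&=\mathbb E\big[\nabla V_t(X)^T\Pi(X-\bar x_t)\big]\\
&\le t\operatorname{tr}(\Pi\Sigma_t)+\sum_j\mathbb E\big|h_j^T\Pi(X-\bar x_t)\big|\\
&\le t\operatorname{tr}\Sigma_t+t^{-1/2}\sum_j\|h_j\|_{W_\ell}.
\end{aligned}
$$

Consequently,

$$\frac d{dt}\mathcal E(V_t)\ge-\frac{\nu(\ell)}{2t}-\frac12t^{-3/2}\sum_j\|h_j\|_{W_\ell}.$$

Integrating from $\beta$ to $\beta'$ proves the claim. □

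For the next two lemmas, fix $\ell>0$ and put $\kappa=3R\ell/\varepsilon$. Consider one run, with the test in Step 3 ignored. Take any moment at which it has made $N$ basic steps and completed $K\ge0$ stages.

The map $F_T$ has modulus $(3R/\varepsilon)P$ and a zero $\bar u$ with $\|\bar u\|\le\sqrt T$. After $m$ completed stages, the precision is $\beta_m=1+2\sum_{i=1}^m8^{i+1}$. Hence

$$\beta_m\ge8^m,\qquad\beta_m/\beta_{m-1}\le129. \tag{4.1}$$

**Lemma 4.2.** *Under Assumption (ii), every $u\in\mathbb R^n$ satisfies*

$$V(u)\ge\frac{\gamma N}2-C\big(1+\kappa+D(\ell)+K\big).$$

*Proof.* Put $\ell_m=2^{m/2}\ell$ and $\kappa_m=2^{m/2}\kappa$. For $1\le m\le K+1$, define

$$B_m=\beta_{m-1}^{-1/2}\sum_{j\text{ in stages }1,\dots,m}\|\lambda_jy_j\|_{W_{\ell_m}}.$$

Only the last step of a stage can reach its cap. By Lemma 3.1, the basic steps have therefore increased $\mathcal E$ by at least $\gamma(N-K-1)$.

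Apply Lemma 4.1(b) at level $\ell_m$ to the completion of stage $m$. Then apply Lemma 4.1(a) at level $\ell_{K+1}$ to the current $V$. With (4.1), this gives

$$V(u)\ge\gamma(N-K-1)-D(\ell)-3\sum_{m=1}^K\nu(\ell_m)-\sum_{m=1}^{K+1}B_m. \tag{4.2}$$

An eigenvalue $p_i>\ell$ exceeds at most $2\log_2(p_i/\ell)$ of the levels $\ell_m$. Hence $\sum_m\nu(\ell_m)\le3D(\ell)$.

It remains to bound the $B_m$. Let step $j$ belong to stage $i\le m$. The map $G_{i-1}$ is $F_T+(2^i-1)I$ plus a constant vector. By (2.3),

$$\|y_j\|_{W_{\ell_m}}\le(\kappa_m+2^i)\|s_j\|+2(\kappa_m\,y_j^Ts_j)^{1/2}.$$

Put $\xi_j=8^{1-i}\lambda_j(\kappa_i+2^i)$. From (3.4), (4.1) and $\kappa_m=2^{(m-i)/2}\kappa_i$, we get

$$\beta_{m-1}^{-1/2}\|\lambda_jy_j\|_{W_{\ell_m}}\le2^{-(m-i)}\big(\xi_j+2\sqrt{\xi_j}\big).$$

After summing over $m\ge i$, step $j$ contributes at most

$$2\xi_j+4\sqrt{\xi_j}\le\gamma/2+10\xi_j/\gamma$$

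to $\sum_mB_m$. The weights in stage $i$ sum to at most $\Lambda_i$, so its $\xi_j$ sum to at most $256(2^{-i/2}\kappa+1)$. Therefore

$$\sum_{m=1}^{K+1}B_m\le\frac{\gamma N}2+C(\kappa+K+1).$$

Substitution in (4.2) completes the proof. □

The map $G_K$ is continuous and strongly monotone, so it has a unique zero.

**Lemma 4.3.** *Under Assumptions (i) and (ii), let $u$ be the zero of $G_K$, and put $\Gamma=\sum_{m=1}^K8^{m+1}\|u-c_m\|^2$. Then*

$$V(u)\le T-\Gamma/2+CK,\qquad\|F_T(u)\|\le\sqrt T+\sqrt{\Gamma/8}.$$

*Proof.* Let step $j$ belong to stage $i\le K+1$. We have $G_{i-1}(u)=-\sum_{m=i}^K2^m(u-c_m)$. By monotonicity,

$$G_{i-1}(v)^T(u-v)\le G_{i-1}(u)^T(u-v)\qquad\text{for }v\in\{x_j,z_j\}.$$

It follows that

$$\psi_j(u)\le\sum_{m=i}^K2^m\big[-(u-c_m)^T(u-x_j)+\|u-c_m\|\,\|s_j\|\big].$$

Let $S_m$ be the sum of $\lambda_j\|s_j\|$ over stages $1,\dots,m$. By (3.4) and (4.1),

$$S_m\le\sum_{i=1}^m\Lambda_i8^{(1-i)/2}\le C2^{m/2}.$$

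Using the definition of $c_m$, we obtain

$$
\begin{aligned}
\sum_j\lambda_j\psi_j(u)&\le\sum_{m=1}^K2^m\big[-\Lambda_m\|u-c_m\|^2+S_m\|u-c_m\|\big]\\
&\le\sum_{m=1}^K2^m\Big[-\frac{\Lambda_m}2\|u-c_m\|^2+\frac{S_m^2}{2\Lambda_m}\Big]\le-2\Gamma+CK.
\end{aligned}
$$

Since $V(u)=\frac12\|u\|^2+\sum_j\lambda_j\psi_j(u)+\Gamma$, this gives

$$V(u)\le\tfrac12\|u\|^2-\Gamma+CK. \tag{4.3}$$

Put $v=\sum_{m=1}^K2^m(u-c_m)$, so that $F_T(u)=-(u+v)$. The Cauchy–Schwarz inequality gives

$$\|v\|^2\le\Gamma\sum_{m\ge1}4^m8^{-m-1}=\Gamma/8.$$

Monotonicity between $u$ and $\bar u$ gives $(u+v)^T(u-\bar u)\le0$. Equivalently, $\|u+v\|^2\le(u+v)^T(v+\bar u)$. Thus

$$\|F_T(u)\|=\|u+v\|\le\|v\|+\sqrt T,$$

which is the second claim. It also follows that $\|u\|\le2\|v\|+\sqrt T$, so $\frac12\|u\|^2\le\Gamma/2+T$. The first claim now follows from (4.3). □

**Theorem 4.4.** *Under Assumptions (i) and (ii), Algorithm 1 returns a point with $\|F(a)\|\le\varepsilon$ after at most $C\,Q(\varepsilon)$ evaluations of $F$, where $Q$ is defined in (1.4) and $C$ is an absolute constant. In particular, this holds under (i), (1.2) and (1.3).*

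*Proof.* Fix $\ell>0$. By Lemma 2.3, $F_T$ has Lipschitz constant $L_*=18Rp_1/\varepsilon=6\kappa p_1/\ell$, which does not depend on $T$. Let $K_*$ be the least positive integer with $8^{K_*/2}\ge L_*$. Then $K_*\le3+\kappa+D(\ell)$.

Lemmas 4.2 and 4.3 provide an absolute constant $C_1$ such that, whenever $K\le K_*$,

$$\frac{\gamma N+\Gamma}2\le T+C_1\big(1+\kappa+D(\ell)\big).$$

Consider a run with $T\ge C_1(1+\kappa+D(\ell))$. As long as $K\le K_*$, it satisfies

$$\gamma N+\Gamma\le4T. \tag{4.4}$$

The run is therefore not abandoned before it computes $c_{K_*}$.

Let $u$ be the zero of $G_{K_*}$. By (4.4) and Lemma 4.3,

$$\|F_T(u)\|\le\sqrt T+\sqrt{T/2},\qquad\|u-c_{K_*}\|\le8^{-K_*/2}\sqrt{T/2}.$$

Hence $\|F_T(c_{K_*})\|\le(1+\sqrt2)\sqrt T<3\sqrt T$. The test in Step 3 succeeds at stage $K_*$ or earlier.

Every stage contains at least one basic step, so a run uses at most $3(4T/\gamma+1)$ evaluations. Since $T$ doubles, the total is at most $C(1+\kappa+D(\ell))$. The algorithm does not depend on $\ell$, so we may take the infimum over $\ell$. □

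**Corollary 4.5.** *Let Assumptions (i) and (ii) hold.*

*(a) If $p_{r+1}\le L$, where $0<L\le p_1$, then Algorithm 1 uses*
$$O\big(1+LR/\varepsilon+r\ln(p_1/L)\big)$$
*evaluations.*

*(b) If $p_i\le Li^{-\alpha}$ for all $i$, where $\alpha>0$, and $\varepsilon\le LR$, then it uses*
$$O\big((1+\alpha)(LR/\varepsilon)^{1/(1+\alpha)}\big)$$
*evaluations.*

*(c) Suppose $P\ne0$, and for $k\ge1$ put $e_k(P)=\max_{1\le j\le n}e^{-k/j}(p_1\cdots p_j)^{1/j}$. The tolerance $\varepsilon=e_k(P)R/k$ is reached in $O(k)$ evaluations.*

*(d) Suppose also that $F$ is $\mu$-strongly monotone with $\mu>0$ known, and that $\bar a$ lies in a given closed convex set $\mathcal B$. For $0<\delta\le R/2$, a point of $\mathcal B$ within distance $\delta$ of $\bar a$ can be found in*
$$O\Big(\inf_{\ell>0}\{1+\ell/\mu+D(\ell)\}\,\ln(R/\delta)\Big)$$
*evaluations.*

*Proof.* For (a), take $\ell=L$.

For (b), take $k=\lceil(LR/\varepsilon)^{1/(1+\alpha)}\rceil$ and $\ell=Lk^{-\alpha}$. Then $\ell R/\varepsilon\le k$ and $D(\ell)\le\alpha\sum_{i\le k}\ln(k/i)\le\alpha k$.

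For (c), take $\ell=e_k(P)$. Since $D(\ell)=\max_{j\ge0}\sum_{i\le j}\ln(p_i/\ell)$, we have $D(\ell)\le k$.

For (d), recall that $\|a-\bar a\|\le\|F(a)\|/\mu$. A call with $\varepsilon=\mu R/2$ therefore halves the distance bound. Repeat this $\lceil\log_2(R/\delta)\rceil$ times and project the result onto $\mathcal B$. □

Up to an absolute factor and a rescaling of the index, $e_k(P)$ is the $k$th entropy number of $P$ [21].

As an example of (a), let $F(a)=F_0(a)+U^T\Theta(Ua)$ be monotone. Suppose that $F_0$ is $L$-Lipschitz, $\Theta$ is $M$-Lipschitz, and $U$ has $r$ orthonormal rows. Then (1.3) holds with $P^2=2L^2I+2M^2U^TU$, and the cost is

$$O\big(1+LR/\varepsilon+r\ln(1+M/L)\big).$$

The method is given neither $U$ nor separate access to the two terms.

## 5. Lower bounds and discussion of the results

A deterministic method with $N$ evaluations chooses $N$ query points adaptively and then an output point. We treat the output as point number $N+1$. The method may know $P$, $R$ and $\varepsilon$.

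The first construction below follows Park and Ryu [9]. The second is a box construction in the style of Nemirovski and Yudin [22], smoothed as in Guzmán and Nemirovski [23].

**Theorem 5.1.** *Fix $P$, $R$ and a deterministic method with $N$ evaluations. For each of the following bounds, there is a map satisfying (1.2), (1.3) and Assumption (i) on which the output obeys that bound:*

$$\|F(a)\|\ge\frac{p_{2N+3}R}{N+2}, \tag{5.1}$$

$$\|F(a)\|\ge\frac{p_jR}{16j^2}\,32^{-\lceil(N+1)/j\rceil},\qquad1\le j\le n. \tag{5.2}$$

*Consequently, if the method attains $\|F(a)\|\le\varepsilon$ on all such maps, then*

$$Q(\varepsilon)\le C(N+2)\ln(N+2). \tag{5.3}$$

*Proof.* Translate so that $a_0=0$.

*Proof of (5.1).* We may assume that $\ell=p_{2N+3}>0$. Let $E$ be the span of the leading $2N+3$ eigenvectors of $P$, with orthogonal projector $\Pi_E$. Put $M=N+2$ and $h=R/\sqrt M$.

For orthonormal $u_1,\dots,u_M\in E$, define $Zu_i=u_{i+1}$ for $i<M$ and $Zu_M=-u_1$. Let $Z$ vanish on the orthogonal complement of these vectors. Set

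$$F(a)=\frac\ell2(\Pi_E-Z)a-\ell hu_1.$$

Since $\|Z\|\le1$ and $Z=\Pi_EZ\Pi_E$, this map satisfies (1.2) and (1.3). It vanishes at $h\sum_iu_i$, which has norm $R$.

Fix $u_1$ in advance. When the $k$th point $a^k$ is announced, choose $u_{k+1}\in E$ orthogonal to $u_1,\dots,u_k$ and to $a^1,\dots,a^k$. This is possible for $k\le N+1$, because $2k<\dim E$. Then $a^k\perp u_i$ for all $i>k$, so $F(a^k)$ does not depend on later choices.

In particular, the output $a$ is orthogonal to $u_M$. Therefore $(\sum_iu_i)^TF(a)=-\ell h$, and $\|F(a)\|\ge\ell R/M$.

*Proof of (5.2).* We first work in $\mathbb R^j$. Put

$$K=\lceil(N+1)/j\rceil,\qquad w_r=8^{-r},\qquad\eta=8^{-K}/(j+1),\qquad c^0=0.$$

Divide the points into rounds $r=0,\dots,K-1$ of $j$ points each, padding the last round arbitrarily.

Let $a$ be the $k$th point of round $r$. Among the coordinates not yet used in this round, choose $i$ maximizing $|a_i-c_i^r|$. Choose $c_i^{r+1}=c_i^r\pm w_r$ so that $|a_i-c_i^{r+1}|=|a_i-c_i^r|+w_r$. Define

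$$\phi_{r,k}(v)=4^{-r}\big(|v_i-c_i^{r+1}|-k\eta-w_r/2\big).$$

Let $f$ be the maximum of all these pieces. It is convex, coercive and $1$-Lipschitz.

We claim that, on the ball $\|v-a\|\le\eta/2$, pieces defined after $\phi_{r,k}$ do not affect $f$. Later pieces of the same round are at most $\phi_{r,k}$ there, by the choice of $i$ and the offsets $k\eta$.

For later rounds, put $d=\|a-c^{r+1}\|_\infty\ge w_r$. Since $(j+1)\eta\le w_r/8$, on this ball we have

$$\max_{k'}\phi_{r,k'}(v)\ge\tfrac38\,4^{-r}d,\qquad\|v-c^{r'}\|_\infty\le d+\frac\eta2+\frac{w_r}7\le\tfrac54d\quad(r<r'\le K). \tag{5.4}$$

Every piece of a later round is therefore at most $\frac5{16}4^{-r}d$. This proves the claim.

Since $\|c^K-c^{r+1}\|_\infty\le w_r/7$ for all $r$, we have $f(c^K)<0$. The pieces of round $0$ then show that every minimizer of $f$ has norm at most $2\sqrt j$.

Let $\delta=\eta/4$, and consider the Moreau envelope

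$$f_\delta(a)=\min_v\Big\{f(v)+\frac{\|v-a\|^2}{2\delta}\Big\}.$$

It has the same minimizers as $f$. Its gradient is monotone, with Lipschitz constant $1/\delta\le8j8^K$. The minimizing $v$ lies within $\delta$ of $a$. By the claim, the value and gradient of $f_\delta$ at each announced point do not depend on later choices.

Moreover, $\nabla f_\delta(a)\in\partial f(v)$. By (5.4),

$$\|\nabla f_\delta(a)\|\ge\frac{f(v)-f(c^K)}{\|v-c^K\|}\ge\frac{3\cdot4^{-r}}{10\sqrt j}\ge\frac{4^{-K}}{\sqrt j}.$$

Identify $\mathbb R^j$ with the span $E$ of the leading $j$ eigenvectors of $P$. With $\tau=R/(2\sqrt j)$, put

$$F(a)=\frac{p_j\tau}{8j8^K}\,\nabla f_\delta(\Pi_Ea/\tau),$$

and apply the construction to the projected and rescaled points. This map satisfies (1.2), (1.3) and (i), and it gives (5.2).

*Proof of (5.3).* Put $\ell=(N+2)\varepsilon/R$. By (5.1), $p_{2N+3}\le\ell$. By (5.2), each $j\le2N+2$ with $p_j>\ell$ satisfies

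$$\ln\frac{p_j}\ell\le C\Big(\ln(N+2)+\frac{N+1}j\Big).$$

Summing over $j$ gives $D(\ell)\le C(N+2)\ln(N+2)$, and (5.3) follows. □

The logarithmic gap disappears in two important cases.

- **Power laws.** Let $p_i=Li^{-\alpha}$ and $n\ge(LR/\varepsilon)^{1/(1+\alpha)}$. Then (5.1) forces $2N+3\ge(LR/\varepsilon)^{1/(1+\alpha)}$. Corollary 4.5(b) is thus optimal in order for each fixed $\alpha$.

- **Outliers.** Let $r\ge1$ eigenvalues equal $M\ge(32r)^4L$, and let the others equal $L$. Suppose $\varepsilon\le LR$ and $n\ge2LR/\varepsilon$. Then (5.1) forces $N+2\ge LR/\varepsilon$, and (5.2) with $j=r$ forces $N+1\ge\frac r7\ln(M/L)$. Both main terms in Corollary 4.5(a) are necessary.

## 6. Application to convex minimization

The Hager–Zhang method was designed for minimizing a function $f$, and in that setting the first term of $Q$ can be accelerated. Suppose that $f$ and $\frac12a^TPa-f(a)$ are convex, and that $f$ has a minimizer within distance $R$ of $a_0$. For smooth $f$, the convexity assumptions say that $0\preceq\nabla^2f\preceq P$. For example, the logistic loss with data matrix $X$ satisfies them with $P=X^TX/4$.

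An evaluation now returns $f$ and $\nabla f$. Put

$$Q_{\min}(\varepsilon)=\inf_{\ell>0}\big\{1+R\sqrt{\ell/\varepsilon}+D(\ell)\big\}.$$

**Theorem 6.1.** *Under these assumptions, a method that knows only $a_0$, $R$ and $\varepsilon$ evaluates a point with $f(a)-\min f\le\varepsilon$ within its first $C\,Q_{\min}(\varepsilon)$ evaluations. Conversely, if a deterministic method attains this accuracy on the whole class with $N$ evaluations, then $Q_{\min}(\varepsilon)\le C(N+2)\ln(N+2)$.*

*Proof.* We use Nesterov's averaging [24], with an inner loop as in Lan's sliding method [25]. For $T=1,2,4,\dots$, perform the following run, abandoning it if it exceeds $4T/\gamma$ basic steps.

Put $\varphi(u)=4f(a_0+Ru/\sqrt T)/(\varepsilon T)$ and $\omega_t=t(t+1)/2$. Start with $v_0=0$ and $V(u)=\frac12\|u\|^2$. In stage $t=1,\dots,T$, define

$$f_t(u)=\omega_t\,\varphi\Big(\frac{\omega_{t-1}v_{t-1}+tu}{\omega_t}\Big).$$

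Make basic steps with $G=\nabla f_t$, capped so that the weights of the stage sum to $1$. Let $v_t$ be a point with the smallest value of $\varphi$ among those evaluated in this stage. The precision remains $1$ throughout.

Let $\bar u$ minimize $\varphi$, with $\|\bar u\|^2\le T$, and put $\Delta_t=\omega_t(\varphi(v_t)-\varphi(\bar u))$. For a step in a completed stage $t$, convexity gives

$$\psi_j(\bar u)\le f_t(\bar u)-\min\{f_t(x_j),f_t(z_j)\}\le\Delta_{t-1}-\Delta_t.$$

In an unfinished stage, the same argument gives $\psi_j(\bar u)\le\Delta_{t-1}$. Hence $V(\bar u)\le T/2$ at all times, and $V(\bar u)\le T/2-\Delta_T$ at the end of the run.

Fix $\ell>0$. Since $t^2/\omega_t\le2$, Lemma 2.2(b) shows that each $\nabla f_t$ has modulus $8R^2P/(\varepsilon T^2)$. Put $\kappa=8R^2\ell/(\varepsilon T^2)$. By (2.3) and (3.4),

$$\|\lambda_jy_j\|_{W_\ell}\le\kappa\lambda_j+2\sqrt{\kappa\lambda_j}\le\gamma/2+3\kappa\lambda_j/\gamma.$$

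After $N$ steps, Lemmas 3.1 and 4.1(a) therefore give

$$V(\bar u)\ge\gamma N/2-\gamma T-D(\ell)-3\kappa T/\gamma.$$

Once $T\ge C(1+R\sqrt{\ell/\varepsilon}+D(\ell))$, the right side is at least $\gamma N/2-T$. Then $N\le3T/\gamma$, so the run finishes, and $\Delta_T\le3T/2$. In the original units, $v_T$ has error at most $3\varepsilon T/(4(T+1))<\varepsilon$. Summing the costs of the runs proves the upper bound.

For the converse, choose $\ell$, $M$, $h$ and the $u_i$ as in the proof of (5.1). Write $\alpha_i=u_i^Ta$ and take

$$f(a)=\frac\ell8\Big[(\alpha_1-h)^2+\sum_{i<M}(\alpha_{i+1}-\alpha_i)^2\Big].$$

Its Hessian is at most $\ell\Pi_E\preceq P$, and it vanishes at $h\sum_iu_i$. Its answers do not depend on later choices. The output has $\alpha_M=0$, so its error is at least $p_{2N+3}R^2/(8(N+2)^2)$.

In the construction for (5.2), inequality (5.4) gives $f_\delta(a)-\min f_\delta\ge12\cdot32^{-K}$. After the same rescaling, the error is at least $p_jR^2\,256^{-K}/(3j^2)$. The argument for (5.3), with $\ell=8(N+2)^2\varepsilon/R^2$, completes the proof. □

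For $p_i\le Li^{-\alpha}$ with $\alpha>0$ fixed, Theorem 6.1 gives the rate $O(LR^2/N^{2+\alpha})$. The quadratic example shows that this order is optimal for $p_i=Li^{-\alpha}$ and $n\ge2N+3$. No continuity of the Hessian is required.

## 7. Concluding remarks

The spectral advantage associated with CG methods is available globally for nonlinear monotone equations. Under a matrix Lipschitz bound, the eigenvalues of that matrix determine the deterministic evaluation complexity up to a logarithmic factor, and the matrix need not be known. The Byrd–Nocedal function enters through Lemma 4.1, where it bounds the cost of the eigenvalues above any chosen level.

The scheme is not a low-memory CG iteration. Its constants are large, its arithmetic cost has not been analyzed, and no numerical performance is claimed. Three questions remain open: whether an inexpensive matrix update attains the same bound, whether the logarithm in (5.3) can be removed, and what the corresponding complexity is under convex constraints without strong monotonicity.
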